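# Tight Bounds on the Minimum Eigenvalue of the NTK under Activation and Skip Connection Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum eigenvalue of the Neural Tangent Kernel (NTK) is used both to analyze and to guide Neural Architecture Search (NAS). Zhu, Liu, Chrysos and Cevher (2022) bounded it for deep networks with five possible activations per layer and optional skip connections, but their upper and lower bounds are far apart. For every architecture in that search space, we determine the worst case over $N$ unit vectors in $\mathbb R^d$ with separation $\delta$. If all activations are Tanh, Sigmoid or Swish, the worst case is $\exp(-\Theta(\Phi))$ up to a data-independent factor. The exponent $\Phi$ is explicit and has three regimes, the constants in the exponent are absolute, and the architecture enters $\Phi$ only by rescaling $\delta$. If any one layer uses ReLU or LeakyReLU, the worst case has order $\delta/\sqrt{\min\{d,\log N\}}$. Our main tool is a dimension-free lower bound for Gaussian Gram matrices, proved by following a fractional trace across scales.

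## 1 Introduction

The NTK (Jacot et al., 2018) assigns a Gram matrix $\mathbf K^{(L)}$ to a depth-$L$ architecture and a data set. Its minimum eigenvalue appears in convergence and generalization guarantees and can be computed without training. This makes it a natural quantity for comparing architectures.

Zhu et al. (2022) studied it when each layer has its own activation $\sigma_l$ and its own skip indicator. For unit vectors with $|\langle x_i,x_j\rangle|\le C_{\max}<1$, their Theorem 1 states that

$$
\lambda_{\min}(\mathbf K^{(L)})\ \ge\ \mu_r(\sigma_1)^2\prod_{p=3}^{L}\big(\beta_3(\sigma_{p-1})+\alpha_{p-2}\big),\qquad r\ge\frac{\log(2N)}{1-C_{\max}}. \tag{1}
$$

Here $\mu_r$ is a Hermite coefficient and $\beta_3$ is a constant attached to the activation. Put $\delta^2=1-C_{\max}^2$. The factor $\mu_r(\sigma_1)^2$ is $\mathcal O(\delta^5/\log^{5/2}N)$ for ReLU and $\exp(-\Omega(\sqrt{\log N}/\delta))$ for the smooth activations. Their upper bound does not depend on the data. They note that the resulting intervals for different activations overlap, and they ask for tighter bounds. We therefore ask: *how small can the minimum eigenvalue of a given architecture be on separated data?*

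Our contributions are as follows.

i) For every architecture with only smooth activations, we find the worst-case exponent up to absolute constants, simultaneously in $N$, $d$ and $\delta$. For example, at $N\approx1/\delta$ the exponent has order $\delta^{-2/3}$ in every dimension $d\ge3$, whereas (1) gives $\delta^{-1}\sqrt{\log(1/\delta)}$.

ii) For every other architecture, we show that the worst case has order $\delta/\sqrt{\min\{d,\log N\}}$. One ReLU or LeakyReLU layer at any position suffices. The two classes of architectures are thus separated, with no overlap once this quantity is small.

iii) In each class, one explicit number describes the leading dependence on the activations and skip connections. For smooth networks, skip connections change the exponent, whereas in (1) they change only a prefactor.

iv) We obtain the same two-sided bounds for the complexity term $\mathbf y^\top(\mathbf K^{(L)})^{-1}\mathbf y$ in NTK generalization bounds.

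**Technical challenges.** Bound (1) uses a Hadamard power of the data Gram matrix whose degree is high enough to make it diagonally dominant. For smooth activations such degrees carry exponentially little weight. The true answer can come from much lower degrees, where the matrix is far from diagonal. Classical Fourier estimates handle those degrees at a price depending on $d$, which can be as large as $N$. We replace $d$ by the dimension that $N$ points can fill across the relevant range of scales. To do so, we show that a small quadratic form forces a fractional trace to grow by a fixed factor at every scale.

## 2 Related work

**NTK and NAS:** Oymak et al. (2021) gave guarantees for activation search in two-layer networks under a positivity assumption on the NTK. Xu et al. (2021) used NTK statistics as train-free scores. We use the search space and kernel of Zhu et al. (2022) and improve their Theorem 1.

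**Minimum eigenvalue for ReLU:** Hermite expansions were used by Oymak and Soltanolkotabi (2020) and Nguyen et al. (2021). For separated data, Panigrahi et al. (2020) proved a two-layer lower bound of order $(\delta/\log N)^{3/2}$. At finite width, Karhadkar et al. (2024) proved $\tilde\Omega(\delta^2/d^3)$ for shallow networks and $\tilde\Omega(\delta^4/d^3)$ for deep ones. Song (2026) obtained the tight rate $\delta/\sqrt{\log N}$ for the Gram matrix of the ReLU derivative. Becchetti et al. (2026) proved a lower bound of order $\delta^3/\log^{3/2}N$ for ReLU features. Theorem 1(b) extends Song's rate to mixed deep architectures and all $d\ge3$. Its lower bound uses the known device of summing all diagonally dominant Hadamard powers.

**Smooth activations:** The closest work to Theorem 1(a) is Panigrahi et al. (2020). For Tanh, they proved an upper bound $\exp(-\Omega(N^{1/(2d)}))$ when $d=\mathcal O(\log^{3/4}N)$. They also proved lower bounds for randomly perturbed data and for depth $\Theta(\log(1/\delta))$. We know of no earlier matching bounds in terms of separation, even for one hidden layer. The link between poles and Hermite decay is classical (Hille, 1940; Boyd, 1984). Power series and endpoint expansions of deep kernels were developed by Daniely et al. (2016), Bietti and Bach (2021), Murray et al. (2023), and Holzmüller and Schölpple (2025).

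**Tools:** Lower bounds for Gaussian Gram matrices in fixed dimension are classical (Wendland, 2005, Chapter 12). Our differential inequality for the fractional trace is the Stroock–Varopoulos computation from reverse hypercontractivity (Mossel et al., 2013), in its matrix form (Cubitt et al., 2015; Beigi et al., 2020). Our upper bounds use a rank-and-trace argument, as in Panigrahi et al. (2020) and Murray et al. (2023), applied on the boundary of a small spherical cap.

## 3 Problem Settings

*Notation:* The letters $c,C$ denote positive absolute constants. The constants $c_{\mathcal A},C_{\mathcal A}>0$ may depend on the architecture but not on $N,d,\delta$. We write $\circ$ for the Hadamard product of matrices and $\preceq$ for the positive semidefinite (PSD) order. For $Z\sim\mathcal N(0,1)$, let $\mu_r(f)=\mathbb E[f(Z)\mathrm{He}_r(Z)]/\sqrt{r!}$. Logarithms are natural, and

$$D=\min\{d,\log N\}.$$

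### 3.1 Neural Networks and Search Space

An architecture $\mathcal A$ consists of a depth $L\ge2$, activations $\sigma_1,\dots,\sigma_{L-1}$ from Table 1, and skip indicators $\alpha_1,\dots,\alpha_{L-2}\in\{0,1\}$. We set $\alpha_0=0$. The hidden layers are $f_l=\sigma_l(W_lf_{l-1})+\alpha_{l-1}f_{l-1}$ with $f_0=x$, and the last layer is linear.

**Table 1.** The activations. For a smooth activation, $b$ is the distance from the real axis to the nearest pole, and $\nu$ is the parity of its nonlinear part.

| | ReLU | LeakyReLU | Sigmoid | Tanh | Swish |
|---|---|---|---|---|---|
| $\sigma(x)$ | $\max(0,x)$ | $\max(\eta x,x)$, $0<\eta<1$ | $\frac1{1+e^{-x}}-\frac12$ | $\tanh x$ | $\frac{x}{1+e^{-x}}$ |
| $b(\sigma)$ | – | – | $\pi$ | $\pi/2$ | $\pi$ |
| $\nu(\sigma)$ | – | – | $1$ | $1$ | $0$ |

A layer is *kinked* if it uses ReLU or LeakyReLU, and then $\eta_l\in[0,1)$ denotes its slope on the negative axis. An architecture is *smooth* if no layer is kinked, and *kinked* otherwise.

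## 4 Main result

We state the data assumption in Section 4.1 and define the kernel in Section 4.2. Section 4.3 contains the eigenvalue bounds, and Section 4.4 gives their consequence for generalization bounds. All proofs are in the appendix.

### 4.1 Assumptions

**Assumption 1.** The data $x_1,\dots,x_n\in\mathbb R^d$, with $n\le N$, are unit vectors. Their inner products $t_{ij}=\langle x_i,x_j\rangle$ satisfy $1-t_{ij}^2\ge\delta^2$ for $i\ne j$.

**Remark:** This is the condition $|t_{ij}|\le C_{\max}$ used in the proof of (1). No distribution is assumed.

### 4.2 Recursive NTK

We take the limiting kernel of Zhu et al. (2022, Lemma 1) as our definition. On unit vectors it is a function of $t=\langle x,x'\rangle$. Start from $A^{(1)}(t)=G^{(1)}(t)=t$. For $1\le l\le L-1$, put $q_l=A^{(l)}(1)$. Let $(u,u')$ be centered Gaussian with variances $q_l$ and covariance $A^{(l)}(t)$, and define

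$$
G^{(l+1)}=2\,\mathbb E[\sigma_l(u)\sigma_l(u')],\qquad \dot G^{(l+1)}=2\,\mathbb E[\sigma_l'(u)\sigma_l'(u')],\qquad A^{(l+1)}=G^{(l+1)}+\alpha_{l-1}A^{(l)}.
$$

Then $\mathbf K^{(L)}=(K(t_{ij}))_{i,j}$, where

$$
K=G^{(L)}+\sum_{l=1}^{L-1}G^{(l)}\dot G^{(l+1)}\prod_{p=l+2}^{L}\big(\dot G^{(p)}+\alpha_{p-2}\big). \tag{2}
$$

Set $\gamma_l=\dot G^{(l+1)}(1)>0$ and $\chi_l=\prod_{p=1}^{l-1}(\gamma_p+\alpha_{p-1})$, so that $\chi_1=1$.

**Lemma 1.** The functions $A^{(l)}$, $G^{(l)}$, $\dot G^{(l)}$ and $K(t)=\sum_ra_rt^r$ are power series with nonnegative summable coefficients. The function $\rho_l=A^{(l)}/q_l$ is a probability generating function with mean $\chi_l/q_l$.

We attach a score $\tau$ to a smooth architecture and a score $S$ to a kinked one:

$$
\tau=\min_{1\le l\le L-1}\frac{2b(\sigma_l)}{\sqrt{\chi_l}},\qquad
S=\frac1\pi\sum_{l\text{ kinked}}(1-\eta_l)^2\sqrt{\frac{\chi_l}{q_l}}\;\frac{\partial P}{\partial z_l}(\gamma_1,\dots,\gamma_{L-1}).
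$$

Here $P(z)=\sum_{j=1}^{L-1}G^{(j)}(1)\,z_j\prod_{p=j+1}^{L-1}(z_p+\alpha_{p-1})$. Both scores are computed from one-dimensional Gaussian integrals. Note that $0<\tau\le2\pi$ and $S>0$.

### 4.3 Minimum Eigenvalue of NTK for infinite-width

Let $\Lambda_{\mathcal A}(N,d,\delta)$ be the infimum of $\lambda_{\min}(\mathbf K^{(L)})$ over all data satisfying Assumption 1. For $\varepsilon>0$, define

$$
\kappa=\min\Big\{d,\ \frac{\log N}{\log\big(e+1/(\varepsilon^2\log N)\big)}\Big\},\qquad
\Phi(N,d,\varepsilon)=\begin{cases}N\log\dfrac{e}{N^3\varepsilon^2}, & N^3\varepsilon^2\le1,\\[2mm] \min\Big\{\big(\tfrac{\kappa}{\varepsilon}\big)^{2/3},\ \tfrac{\sqrt\kappa}{\varepsilon}\Big\}, & N^3\varepsilon^2>1.\end{cases}
$$

**Theorem 1.** Let $N\ge2$, $d\ge3$ and $0<\delta\le1/2$.

(a) If $\mathcal A$ is smooth, then

$$
c_{\mathcal A}\exp\big(-C\,\Phi(N,d,\delta/\tau)\big)\ \le\ \Lambda_{\mathcal A}(N,d,\delta)\ \le\ C_{\mathcal A}\exp\big(-c\,\Phi(N,d,\delta/\tau)\big).
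$$

(b) If $\mathcal A$ is kinked, then $c_{\mathcal A}\,\delta/\sqrt D\le\Lambda_{\mathcal A}(N,d,\delta)\le C_{\mathcal A}\,\delta/\sqrt D$. When $\delta^2/D$ is below a threshold depending only on $\mathcal A$,

$$
\frac S8\cdot\frac{\delta}{\sqrt D}\ \le\ \Lambda_{\mathcal A}(N,d,\delta)\ \le\ 80\,S\cdot\frac{\delta}{\sqrt D}.
$$

**Remark:** Write $\varepsilon=\delta/\tau$. The theorem has the following consequences.

1. For small $\varepsilon$ and $d\ge\log N$, the smooth exponent has three regimes:

   | Sample size | Order of $\Phi$ |
   |---|---|
   | $N\le\varepsilon^{-2/3}$ | $N\log\big(e/(N^3\varepsilon^2)\big)$ |
   | $\varepsilon^{-2/3}<N\le e^{1/\varepsilon^2}$ | $\Big(\dfrac{\log N}{\varepsilon\log(e+1/(\varepsilon^2\log N))}\Big)^{2/3}$ |
   | $N>e^{1/\varepsilon^2}$ | $\sqrt{\log N}/\varepsilon$ |

   In the last regime, the exponent in (1) already has the right order in $N$ and $\delta$. What is new there is the upper bound and the dependence on $\tau$.

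2. The first activation does not determine the rate. A Tanh network with one ReLU in its last hidden layer falls under (b), although (1) is exponentially small for it. If $\mathcal A$ is kinked and $\mathcal A'$ is smooth, then $\Lambda_{\mathcal A'}/\Lambda_{\mathcal A}\to0$ as $\delta^2/D\to0$; see (16).

3. Skip connections act on the exponent. In an all-Sigmoid network without skips, $\gamma_l\le1/8$, so $\tau=2\pi$ at every depth. With all skips present, $q_l\le l$ and hence $\gamma_l\ge c/\sqrt l$. This gives $\tau\le Ce^{-c\sqrt L}$.

4. For a ReLU network without skips, $S=L(L-1)/(2\pi)$. This agrees with the quadratic depth factor of Bietti and Bach (2021). Bound (1) does not grow with depth in this case.

We can also keep the product form of (1), with constants that are absolute at every depth.

**Corollary 2.** Under Assumption 1, with $N,d,\delta$ as in Theorem 1, every architecture satisfies

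$$
\lambda_{\min}(\mathbf K^{(L)})\ \ge\ c\prod_{p=3}^{L}(\gamma_{p-1}+\alpha_{p-2})\cdot
\begin{cases}(1-\eta_1)^2\,\delta/\sqrt D, & \sigma_1\text{ kinked},\\ \exp\big(-C\,\Phi(N,d,\delta/(2b(\sigma_1)))\big), & \sigma_1\text{ smooth}.\end{cases}
$$

The constant $\beta_3(\sigma_l)$ in (1) plays the role of a lower estimate for $\gamma_l$.

### 4.4 Connection to Generalization Error Bound

The error bounds of Cao and Gu (2019) and Zhu et al. (2022, Theorem 3) depend on the data through $\mathbf y^\top(\mathbf K^{(L)})^{-1}\mathbf y/n$. Let $\Xi_{\mathcal A}(N,d,\delta)$ be its supremum over data satisfying Assumption 1 and labels $\mathbf y\in\{\pm1\}^n$.

**Corollary 3.** The quantity $1/\Xi_{\mathcal A}$ satisfies all the bounds of Theorem 1, with the upper bounds multiplied by $2$.

**Remark:** Thus, when only $N$, $d$ and $\delta$ are known, bounding this term through the minimum eigenvalue gives the right rate even for binary labels.

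### 4.5 Proof sketch

We first estimate the coefficients of $K$. For a smooth architecture they decay like $e^{-\tau\sqrt r}$. For a kinked one, their tail beyond $r$ has order $S/\sqrt r$.

For the smooth lower bound, we compare $\mathbf K^{(L)}$ with Gaussian Gram matrices $\Gamma_r$ of all bandwidths. Suppose that $v^\top\Gamma_rv$ is very small for all small $r$. A reweighted Gram matrix $M$ is then almost orthogonal to its conjugate by the signs of $v$. Separation forces $\operatorname{tr}M^\theta$ to increase when $r$ is doubled and $\theta$ is halved. A convexity argument carries this gain to the next scale. After enough scales the trace exceeds the number of points, which is impossible. When $N$ is very small, we add an extrapolation inequality of Turán type.

For the upper bounds, we place more points on a small sphere than there are low-degree polynomials on it. The low-degree part of the kernel then has a large null space, and the remainder has small trace.

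## 5 Conclusion

We determined the worst-case minimum eigenvalue of the limiting NTK throughout the search space of Zhu et al. (2022). The result is tight up to constant factors for kinked architectures, and up to absolute constants in the exponent for smooth ones.

Our results concern the kernel (2), and we make no claim at finite width. The absolute constants are not optimized, so architectures whose scores differ by a small factor are not ranked. The prefactors $c_{\mathcal A},C_{\mathcal A}$ and the threshold in Theorem 1(b) are not uniform in depth. Finally, we have not tested $\tau$ and $S$ as practical NAS scores.

## Appendix introduction

- Appendix A estimates the coefficients of $K$.
- Appendix B proves the lower bounds for Gaussian Gram matrices.
- Appendix C constructs ill-conditioned data.
- Appendix D proves Theorem 1 and Corollaries 2 and 3.

For a power series $F$, write $F[X]=(F(t_{ij}))_{i,j}$. We write $F\trianglelefteq F_1$ for coefficientwise inequality. By the Schur product theorem, this implies $F[X]\preceq F_1[X]$. We also use Schur's inequality: $\lambda_{\min}(M\circ M')\ge\lambda_{\min}(M)\min_iM'_{ii}$ for PSD matrices $M,M'$.

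## A The coefficients of the NTK

### A.1 Proof of Lemma 1

Let $h_l(s)=2\sum_r\mu_r(\sigma_l(\sqrt{q_l}\,\cdot))^2s^r$. For standard Gaussians with correlation $s$, we have $\mathbb E[f(Z)f(Z')]=\sum_r\mu_r(f)^2s^r$. For Lipschitz $f$, we also have $\mu_r(f')=\sqrt{r+1}\,\mu_{r+1}(f)$. Hence

$$
G^{(l+1)}(t)=h_l(\rho_l(t)),\qquad \dot G^{(l+1)}(t)=q_l^{-1}h_l'(\rho_l(t)),\qquad h_l'(1)=q_l\gamma_l<\infty. \tag{3}
$$

The claim about the coefficients follows by induction. The chain rule gives $(A^{(l+1)})'=(\dot G^{(l+1)}+\alpha_{l-1})(A^{(l)})'$, so $(A^{(l)})'(1)=\chi_l$. ∎

### A.2 Smooth architectures

**Lemma 2.** Let $\sigma$ be Tanh, Sigmoid or Swish, let $q>0$, and put $\mu_r=\mu_r(\sigma(\sqrt q\,\cdot))$. Then $\mu_1>0$. For $r\ge2$, we have $\mu_r\ne0$ exactly when $r\equiv\nu(\sigma)\pmod 2$. Along these $r$,

$$\log\mu_r^2=-\big(2b(\sigma)/\sqrt q+o(1)\big)\sqrt r.$$

*Proof.* First, $\mu_1=\sqrt q\,\mathbb E\sigma'(\sqrt qZ)>0$. For Swish, this follows from $\sigma'(x)+\sigma'(-x)=1$.

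Write $b=b(\sigma)$ and $b_i=(2i+1)b$ for $i\ge0$. By the partial fraction expansion of $\tanh$,

$$
\sigma(x)=\sum_i\frac{2x}{x^2+b_i^2}\ \ \text{(Tanh, Sigmoid)},\qquad
\sigma(x)=\frac x2+\sum_i\Big(2-\frac{2b_i^2}{x^2+b_i^2}\Big)\ \ \text{(Swish)}.
$$

For $r\ge2$, the coefficients of the other parity therefore vanish. The partial sums are bounded by $|x|$, so Hermite coefficients may be taken term by term.

The identity $\sum_r\mathbb E[f(Z)\mathrm{He}_r(Z)]z^r/r!=\mathbb Ef(Z+z)$ gives, for $\nu\in\{0,1\}$ and $a>0$,

$$
\mu_{2j+\nu}\big(x^\nu e^{-ax^2}\big)=(-1)^j\frac{\sqrt{(2j+\nu)!}}{2^jj!}\,(1+2a)^{-1/2-\nu}\Big(\frac{2a}{1+2a}\Big)^j.
$$

Insert $(qx^2+b_i^2)^{-1}=\int_0^\infty e^{-sb_i^2}e^{-sqx^2}ds$. All contributions have the same sign. For $r=2j+\nu(\sigma)$ with $j\ge1$, we obtain

$$
|\mu_r|=\frac{\sqrt{r!}}{2^jj!}\int_0^\infty\psi(s)\,u(s)^j\,ds>0,\qquad u(s)=\frac{2qs}{1+2qs}.
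$$

Here $\psi(s)=2\sqrt q\,(1+2qs)^{-3/2}\sum_ie^{-sb_i^2}$ for Tanh and Sigmoid, and $\psi(s)=2(1+2qs)^{-1/2}\sum_ib_i^2e^{-sb_i^2}$ for Swish. The integral is finite because $\mu_r$ is finite. The prefactor has logarithm $\mathcal O(\log j)$.

As $s\to\infty$, we have $\log\psi(s)\sim-b^2s$ and $\log u(s)\sim-1/(2qs)$. Fix $\epsilon\in(0,1/2)$. Beyond some $s_0$ independent of $j$, the integrand lies between $e^{-(1+\epsilon)E_j(s)}$ and $e^{-(1-\epsilon)E_j(s)}$, where $E_j(s)=b^2s+j/(2qs)$. The range $s\le s_0$ contributes $\mathcal O(u(s_0)^j)$, which is exponentially small in $j$.

The minimum of $E_j$ is $b\sqrt{2j/q}$, attained at $s_j=\sqrt{j/(2q)}/b$. For a lower bound, integrate over $[s_j,s_j+1]$, where $E_j\le\min E_j+b^2$. For an upper bound, use $(1-\epsilon)E_j(s)\ge(1-2\epsilon)\min E_j+\epsilon b^2s$. Letting $\epsilon\to0$ gives $\log|\mu_r|\sim-b\sqrt{r/q}$. ∎

For $F=\sum_rf_rt^r$ with nonnegative summable coefficients, define

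$$I(F)=\sup\Big\{\lambda\ge0:\ \sum_rf_re^{\lambda\sqrt r}<\infty\Big\}.$$

Since the square root is subadditive, both $I(F+F_1)$ and $I(FF_1)$ are at least $\min\{I(F),I(F_1)\}$. The next lemma treats composition without losing a constant factor at each layer.

**Lemma 3.** If $\rho$ is the generating function of a random variable $\xi$ with mean $\bar\xi\in(0,\infty)$, then $I(F(\rho))\ge\min\{I(\rho),\,I(F)/\sqrt{\bar\xi}\}$.

*Proof.* Let $\lambda>0$ be smaller than this minimum. Let $V_j=\xi_1+\dots+\xi_j$ be a sum of independent copies of $\xi$. We must show that $\sum_jf_j\,\mathbb Ee^{\lambda\sqrt{V_j}}<\infty$.

Put $B=2\sqrt{j\bar\xi}$. Separate the summands exceeding $B^2$, and apply $\sqrt x\le B/4+x/B$ to the sum of the others. This gives

$$\sqrt{V_j}\le B/4+\sum_{i\le j}\min\{\xi_i/B,\sqrt{\xi_i}\}.$$

As $B\to\infty$, the variable $B\big(e^{\lambda\min\{\xi/B,\sqrt\xi\}}-1\big)$ tends to $\lambda\xi$. It is dominated by $\lambda\xi e^{\lambda\sqrt\xi}$, which is integrable since $\lambda<I(\rho)$. Hence

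$$
\mathbb Ee^{\lambda\sqrt{V_j}}\le\exp\Big(\frac{\lambda B}4+(1+o(1))\frac{j\lambda\bar\xi}{B}\Big)=\exp\Big((1+o(1))\lambda\sqrt{j\bar\xi}\Big).
$$

The series converges because $\lambda\sqrt{\bar\xi}<I(F)$. ∎

**Proposition 1.** For a smooth architecture:

(i) $\sum_ra_re^{\tau\sqrt r/2}<\infty$.

(ii) There is an integer $r_1\ge0$ such that $a_{r_1+2j}\ge c_{\mathcal A}e^{-2\tau\sqrt j}$ for all $j\ge0$.

*Proof.* (i) Lemma 2 gives $I(h_l)=I(h_l')=2b(\sigma_l)/\sqrt{q_l}$. Dividing by $\sqrt{\rho_l'(1)}$ gives $2b(\sigma_l)/\sqrt{\chi_l}\ge\tau$. By (3), Lemma 3 and induction, every $A^{(l)}$, $G^{(l)}$ and $\dot G^{(l)}$ has index at least $\tau$. Thus $I(K)\ge\tau$.

(ii) Choose $l$ attaining the minimum that defines $\tau$. We claim that, along $r\equiv\nu(\sigma_l)\pmod2$, the coefficient of $t^r$ in $G^{(l+1)}$ is at least $e^{-(\tau+o(1))\sqrt r}$. For $l=1$, this is Lemma 2.

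For $l\ge2$, let $\xi$ have generating function $\rho_l$, with mean $\bar\xi=\chi_l/q_l$. Since $\mu_1>0$ in every layer, $\rho_l$ dominates a positive multiple of $h_1$ coefficientwise. The support of $\xi$ therefore contains $1$ and at least one of $2,3$. So $\xi$ has span $1$, or it has span $2$ and is always odd. Its variance is positive, and it is finite because $I(\rho_l)>0$.

We use the lattice local limit theorem (Feller, 1971, XV.5). For such a variable with span $s$, it gives $\sqrt j\,\mathbb P(V_j=r)\to s/\sqrt{2\pi\operatorname{Var}\xi}$ whenever $r-j\bar\xi$ stays bounded and $r$ lies in the lattice of $V_j$. Choose $j\equiv r\pmod2$ with $|j-r/\bar\xi|\le1$. The coefficient of $t^r$ in $h_l(\rho_l)$ is at least

$$
2\mu_j\big(\sigma_l(\sqrt{q_l}\,\cdot)\big)^2\,\mathbb P(V_j=r)=e^{-(\tau+o(1))\sqrt r}.
$$

This proves the claim. By (2), $K$ dominates $G^{(l+1)}$ times a nonzero series with nonnegative coefficients. It therefore dominates $c_{\mathcal A}t^iG^{(l+1)}$ for some $i$. Since $\sqrt2<2$, part (ii) follows. ∎

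### A.3 Kinked architectures

**Proposition 2.** For a kinked architecture, $\mathcal T(u):=\sum_{r>u}a_r\sim S\sqrt{2/(\pi u)}$ as $u\to\infty$.

*Proof.* Let $t\uparrow1$. By (3), every $G^{(l)}(1)-G^{(l)}(t)$ is $\mathcal O(1-t)$. The same holds for $\gamma_l-\dot G^{(l+1)}(t)$ when $\sigma_l$ is smooth, because then $h_l''(1)<\infty$.

Two centered Gaussians with correlation $s$ have opposite signs with probability $\arccos(s)/\pi$. For a kinked layer, this gives

$$
\gamma_l-\dot G^{(l+1)}(t)=\mathbb E\big(\sigma_l'(u)-\sigma_l'(u')\big)^2=\frac{(1-\eta_l)^2}{\pi}\arccos\rho_l(t). \tag{4}
$$

By Lemma 1, $\arccos\rho_l(t)\sim\sqrt{2(1-t)\chi_l/q_l}$. Expanding (2) to first order gives $K(1)-K(t)\sim S\sqrt{2(1-t)}$. Hence

$$\sum_j\mathcal T(j)t^j=\frac{K(1)-K(t)}{1-t}\sim\sqrt2\,S\,(1-t)^{-1/2}.$$

By Karamata's theorem (Feller, 1971, XIII.5), a nonnegative monotone sequence whose generating function is asymptotic to $B(1-t)^{-1/2}$ is itself asymptotic to $B/\sqrt{\pi j}$. ∎

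## B Lower bounds for Gaussian Gram matrices

Given data satisfying Assumption 1, set

$$
y_i=\frac{x_i\otimes x_i}{\delta},\qquad \Delta_{ij}=\tfrac12\|y_i-y_j\|^2=\frac{1-t_{ij}^2}{\delta^2},\qquad \Gamma_r=\big(e^{-r\Delta_{ij}}\big)_{i,j}.
$$

Then $\Delta_{ij}\ge1$ for $i\ne j$. For $r>0$, the matrix $\Gamma_r$ is positive definite, being a Gaussian Gram matrix of distinct points. For real $k\ge1$ and $m\ge2$, consider the condition

$$
\max_i\sum_j\exp\Big(-\frac{k\,\Delta_{ij}}{256\,m^2}\Big)\le m^k. \tag{5}
$$

### B.1 Relevant Lemmas

**Lemma 4.** Condition (5) holds if $m^k\ge N$ or $k\ge8d$. Moreover, $\sum_{j\ne i}e^{-4D\Delta_{ij}}\le1/2$ for every $i$.

*Proof.* Fix $i$, and change the signs of the $x_j$ so that $t_{ij}\ge0$. The points remain at mutual distance at least $\delta$, since $2(1-t)\ge1-t^2$. Those with $\Delta_{ij}\le u^2$ lie within $\sqrt2\,u\delta$ of $x_i$. Comparing volumes, there are at most $(1+3u)^d$ of them.

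Let $\xi$ be a standard exponential variable. Since $\sqrt{\xi/d}\le e^{\xi/(2d)}$, every $\beta>0$ satisfies

$$
\sum_je^{-\beta\Delta_{ij}}=\mathbb E\,\#\{j:\Delta_{ij}\le\xi/\beta\}\le\big(1+3\sqrt{d/\beta}\big)^d\,\mathbb Ee^{\xi/2}=2\big(1+3\sqrt{d/\beta}\big)^d.
$$

If $k\ge8d$, the sum in (5) is at most $2(1+17m)^d\le m^{8d}$. If $m^k\ge N$, condition (5) is immediate.

If $D=d$, the off-diagonal sum is at most $e^{-3d}\cdot2\cdot4^d\le1/2$. If $D=\log N$, it is at most $N^{-3}$. ∎

The next lemma is a form of Turán's extrapolation inequality (Turán, 1984).

**Lemma 5.** For every integer $\ell\ge1$, every $r\ge0$ and every $v\in\mathbb R^n$,

$$v^\top\Gamma_rv\le N(2e\ell)^{2N}\max_{0\le r'\le r/\ell^2}v^\top\Gamma_{r'}v.$$

*Proof.* Repeat points with zero coefficients so that there are exactly $N$. Put $M=\ell N$, and let $g$ be a standard Gaussian vector. Define

$$z_j=\exp\big(\mathrm i\sqrt r\,\langle g,y_j\rangle/M\big),\qquad p(a)=\sum_jv_jz_j^a.$$

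Then $\mathbb E|p(a)|^2=v^\top\Gamma_{ra^2/M^2}v$.

By Newton's formula, the remainder of $z^M$ modulo $\prod_j(z-z_j)$ is $\sum_{a<N}c_a\prod_{j\le a}(z-z_j)$. Here $c_a$ is the complete homogeneous symmetric polynomial of degree $M-a$ in $z_1,\dots,z_{a+1}$, so $|c_a|\le\binom Ma$. The absolute values of the remainder's coefficients thus sum to at most $2^N\sum_{a<N}\binom Ma\le(2e\ell)^N$.

It follows that $|p(M)|^2\le(2e\ell)^{2N}\sum_{a<N}|p(a)|^2$. Taking expectations proves the lemma. ∎

### B.2 The dimension-free bound

**Proposition 3.** If $k\ge1$ and $m\ge2$ satisfy (5), then every $v\in\mathbb R^n$ satisfies

$$\max_{0\le r\le2k/m}v^\top\Gamma_rv\ \ge\ e^{-10^5km}\,\|v\|_\infty^2.$$

*Proof.* We may assume $v\ne0$. Delete the points with $v_i=0$. After relabeling, scaling $v$ and translating the $y_i$, we have $|v_1|=\|v\|_\infty=1$ and $y_1=0$. Put

$$
g_i=\tfrac12\|y_i\|^2,\qquad r_0=k/m,\qquad Q=m^k,\qquad \bar k=12k,\qquad T=\lceil\log_{256}m\rceil.
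$$

Then $\log Q\le\bar kT/2$ and $256^{-T}\ge1/(256m)$. Suppose, for a contradiction, that $v^\top\Gamma_rv<e^{-10^5km}$ on $[0,2r_0]$.

**Step 1: localization and extension.** For a vector $z$, let $z^{(s)}=(z_ie^{-sg_i})_i$. We have $(\Gamma_s)_{ij}=e^{-sg_i}e^{-sg_j}e^{s\langle y_i,y_j\rangle}$, and the matrix $(e^{s\langle y_i,y_j\rangle}-1)_{i,j}$ is PSD. Hence

$$
(z^{(s)})^\top\Gamma_r\,z^{(s)}\le z^\top\Gamma_{r+s}\,z\qquad(r,s\ge0). \tag{6}
$$

By (5), $1\le\|v^{(r_0)}\|_1\le Q$. The vector $w=v^{(r_0)}/\|v^{(r_0)}\|_1$ therefore satisfies

$$\|w\|_1=1,\qquad |w_1|\ge1/Q,\qquad |w_i|\le e^{-r_0g_i}.$$

The entire function $\phi(z)=\sum_{i,j}w_iw_je^{-z\Delta_{ij}}$ is bounded by $1$ on $\operatorname{Re}z\ge0$. By (6), $0\le\phi\le e^{-10^5km}$ on $[0,r_0]$.

The map $\zeta\mapsto r_0/\sin\zeta$ sends the strip $0<\operatorname{Re}\zeta\le\pi/2$ into the right half-plane. It sends the line $\operatorname{Re}\zeta=\pi/2$ into $(0,r_0]$. Apply Hadamard's three-lines theorem to $\phi(r_0/\sin\zeta)$ on $\epsilon\le\operatorname{Re}\zeta\le\pi/2$, and let $\epsilon\to0$. Since $\arcsin x\ge x$, we get

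$$
\phi(r)\le\exp\Big(-\frac2\pi\cdot10^5km\cdot\frac{r_0}r\Big)\le\exp\Big(-\frac{384\,\bar k^2}{r}\Big)\qquad(r\ge r_0). \tag{7}
$$

**Step 2: the fractional trace.** For $s\ge0$, $r>0$ and $0<\theta\le1/2$, define

$$
W_s=\operatorname{diag}\big(|w_i|e^{-sg_i}\big),\qquad M_{s,r}=W_s^{1/2}\Gamma_rW_s^{1/2},\qquad Z(s,r,\theta)=\operatorname{tr}M_{s,r}^\theta.
$$

The matrix $M=M_{s,r}$ is positive definite with trace at most $1$. Thus $Z$ is nonincreasing in $\theta$. The eigenvalues of $M$ are those of $\Gamma_r^{1/2}W_s\Gamma_r^{1/2}$, so $Z$ is also nonincreasing in $s$.

The largest eigenvalue is at least $M_{11}=|w_1|$. Jensen's inequality gives $(M^\theta)_{ii}\le(M_{ii})^\theta$. Therefore

$$
Q^{-\theta}\le Z(s,r,\theta)\le\sum_ie^{-\theta r_0g_i}. \tag{8}
$$

Let $\Sigma=\operatorname{diag}(\operatorname{sign}w_i)$ and $F=M^{\theta/2}$. We claim that

$$
\partial_rZ\ \ge\ \frac1\theta\big(Z-\operatorname{tr}(F\Sigma F\Sigma)\big)\ \ge\ 0. \tag{9}
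$$

Let $(\lambda_a,u_a)$ be orthonormal eigenpairs of $M$. Let $Y_p$ be the diagonal matrix of the $p$-th coordinates of the $y_i$. For functions $f,h$ on $(0,\infty)$, compute $\frac12\sum_p\langle[Y_p,f(M)],[Y_p,h(M)]\rangle_{\mathrm F}$ in the standard basis and in the eigenbasis. This gives

$$
\sum_{i,j}\Delta_{ij}f(M)_{ij}h(M)_{ij}=\frac12\sum_{a,b}\Big(\sum_p(u_a^\top Y_pu_b)^2\Big)\big(f(\lambda_a)-f(\lambda_b)\big)\big(h(\lambda_a)-h(\lambda_b)\big).
$$

For $x,x'>0$, Cauchy–Schwarz applied to $\int_{x'}^xu^{\theta/2-1}du$ gives

$$
-(x^{\theta-1}-x'^{\,\theta-1})(x-x')\ \ge\ \frac{4(1-\theta)}{\theta^2}\big(x^{\theta/2}-x'^{\,\theta/2}\big)^2.
$$

Since $\partial_rM_{ij}=-\Delta_{ij}M_{ij}$, the last two displays imply

$$
\partial_rZ=-\theta\sum_{i,j}\Delta_{ij}(M^{\theta-1})_{ij}M_{ij}\ \ge\ \frac2\theta\sum_{i,j}\Delta_{ij}F_{ij}^2\ \ge\ \frac1\theta\sum_{i,j}(1-\Sigma_{ii}\Sigma_{jj})F_{ij}^2.
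$$

The last step uses $\Delta_{ij}\ge1$ for $i\ne j$. This proves (9).

**Step 3: growth at one scale.** Let $\theta=16^{-j}$ with $T\le j\le2T-1$, and put $R=2\bar k\theta$. We show that

$$
Z(4R,2R,\theta/2)\ \ge\ e^{\bar k}\,Z(4R,R,\theta). \tag{10}
$$

Suppose not. Since $Z$ is nondecreasing in $r$, we then have

$$
Z(4R,r,\theta/2)\le e^{\bar k}Z(4R,r,\theta)\qquad(R\le r\le2R). \tag{11}
$$

Fix such an $r$. Write $M=M_{4R,r}$ and $\beta=e^{-12\bar k/\theta}$. The number $2r+4R$ lies in $[12\bar k\theta,16\bar k\theta]$, and

$$12\bar k\theta\ge192\,\bar k\cdot256^{-T}\ge9r_0.$$

The matrix $O_{ab}=(u_a^\top\Sigma u_b)^2$ is doubly stochastic. By (6) and (7),

$$
\sum_{a,b}O_{ab}\lambda_a\lambda_b=\operatorname{tr}(M\Sigma M\Sigma)=(w^{(4R)})^\top\Gamma_{2r}\,w^{(4R)}\le\phi(2r+4R)\le\beta^2.
$$

For $x\in[0,1]$, we have $x^{\theta/2}\le\beta^{\theta/4}x^{\theta/4}+x/\beta$. The first term suffices when $x\le\beta$, and the second when $x>\beta$. Apply this with $x=\lambda_a\lambda_b$, and use $2(\lambda_a\lambda_b)^{\theta/4}\le\lambda_a^{\theta/2}+\lambda_b^{\theta/2}$. We obtain

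$$
\operatorname{tr}(F\Sigma F\Sigma)=\sum_{a,b}O_{ab}(\lambda_a\lambda_b)^{\theta/2}\le e^{-3\bar k}Z(4R,r,\theta/2)+\beta\le\big(e^{-2\bar k}+\beta Q^\theta\big)Z(4R,r,\theta),
$$

where the last step uses (11) and (8).

Now $Q^\theta\le\exp(\bar kT16^{-T})\le e^{\bar k}$ and $\beta\le e^{-3\bar k}$. The factor in parentheses is therefore at most $1/2$. By (9), $\partial_r\log Z(4R,r,\theta)\ge1/(2\theta)$ on $[R,2R]$. Consequently,

$$Z(4R,2R,\theta/2)\ge Z(4R,2R,\theta)\ge e^{\bar k}Z(4R,R,\theta).$$

This contradicts the supposition and proves (10).

**Step 4: passing to the next scale.** For the same $R$ and $\theta$, we show that

$$
Z(R/4,R/16,\theta/16)\ \ge\ Z(4R,2R,\theta/2). \tag{12}
$$

For $0<r\le4R$, let $E(r)=M_{8R-2r,\,r}$. Its entries are

$$E(r)_{ij}=\sqrt{|w_iw_j|}\;e^{-4R(g_i+g_j)}\,e^{r\langle y_i,y_j\rangle}.$$

For a unit vector $z$, the function $z^\top E(r)z$ is thus a power series in $r$ with nonnegative coefficients. Also $z^\top E(4R)z\le1$, and $2R=(R/16)^{1/6}(4R)^{5/6}$. Hölder's inequality gives

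$$z^\top E(2R)z\le\big(z^\top E(R/16)z\big)^{1/6}.$$

By the Courant–Fischer theorem, the ordered eigenvalues satisfy $\lambda_a(E(2R))\le\lambda_a(E(R/16))^{1/6}$. Hence

$$Z(4R,2R,\theta/2)\le Z(8R-R/8,\,R/16,\,\theta/12).$$

Monotonicity in $s$ and $\theta$ now gives (12).

**Step 5: conclusion.** Put $\theta_j=16^{-j}$ and $U_j=Z(8\bar k\theta_j,2\bar k\theta_j,\theta_j)$. By (10) and (12), $U_{j+1}\ge e^{\bar k}U_j$ for $T\le j<2T$. The lower bound in (8) gives

$$U_{2T}\ge e^{\bar kT}Q^{-1/16}\ge Q^{31/16}>Q.$$

On the other hand, $\theta_{2T}r_0\ge k/(256m^2)$. The upper bound in (8), together with (5), gives $U_{2T}\le Q$. This is the required contradiction. ∎

## C Ill-conditioned data

**Proposition 4.** Let $k\ge1$ and $m\ge2$ be integers with $k\le d-2$ and $m\le1/\delta$. Put

$$
p=m^2\delta^2,\qquad J=\lceil km/100\rceil,\qquad B(k,m)=2\sum_ra_r\,\mathbb P\big(\mathrm{Bin}(r,p)\ge J\big).
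$$

There are $n=m^k$ unit vectors in $\mathbb R^d$ with separation $\delta$ such that $\lambda_{\min}(\mathbf K^{(L)})\le B(k,m)$. If this matrix is invertible, then also $\operatorname{tr}(\mathbf K^{(L)})^{-1}\ge n/(2B(k,m))$.

*Proof.* **The points.** Let $u$ be uniform on $\mathbb S^k\subset\mathbb R^{k+1}$ and let $u_0\in\mathbb S^k$ be fixed. The variable $1-\langle u,u_0\rangle^2$ has density proportional to $x^{k/2-1}(1-x)^{-1/2}$ on $(0,1)$. Substituting $x=x'/m^2$ shows that it is below $m^{-2}$ with probability at most $m^{-k}$.

A maximal set with $1-\langle u_i,u_j\rangle^2\ge m^{-2}$ therefore has at least $m^k$ elements. Keep $n=m^k$ of them, and set

$$x_i=(\sqrt{1-p},\ \sqrt p\,u_i)\in\mathbb R^{k+2}\subseteq\mathbb R^d.$$

With $s_{ij}=\langle u_i,u_j\rangle$, we have $1-t_{ij}=p(1-s_{ij})$ and $1+t_{ij}\ge1+s_{ij}$. Thus $1-t_{ij}^2\ge p/m^2=\delta^2$ for $i\neq j$.

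**The splitting.** Expand

$$K(1-p+ps)=\sum_jc_js^j,\qquad c_j=\sum_ra_r\,\mathbb P(\mathrm{Bin}(r,p)=j).$$

Write $\mathbf K^{(L)}=\mathbf K_{\rm low}+\mathbf K_{\rm high}$, according to whether $j<J$ or $j\ge J$. Both parts are PSD, and $\operatorname{tr}\mathbf K_{\rm high}=nB(k,m)/2$.

We claim that $\operatorname{rank}\mathbf K_{\rm low}\le n/2$. If $J=1$, the rank is at most $1$. Otherwise put $j=J-1$, so that $1\le j<km/100$. On $\mathbb S^k$, polynomials of degree at most $j$ are spanned by homogeneous polynomials of degrees $j$ and $j-1$. The rank is therefore at most $2\binom{j+k}k$.

If $k\le10$, then $\binom{j+k}k\le(2j)^k\le(m/5)^k\le m^k/4$. If $k>10$, take $x=3/(2m)\le3/4$. Then

$$
\binom{j+k}k\le x^{-k}(1-x)^{-j}\le(2m/3)^ke^{6j/m}\le(0.71\,m)^k\le m^k/4.
$$

This proves the claim.

**The bounds.** Let $e_1,\dots,e_{n'}$ be an orthonormal basis of $\ker\mathbf K_{\rm low}$, so that $n'\ge n/2$. Then

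$$\sum_ae_a^\top\mathbf K^{(L)}e_a\le nB(k,m)/2,$$

which gives the first assertion. For the second, use $e_a^\top(\mathbf K^{(L)})^{-1}e_a\ge1/(e_a^\top\mathbf K^{(L)}e_a)$. The inequality between arithmetic and harmonic means then gives $\operatorname{tr}(\mathbf K^{(L)})^{-1}\ge2n'^2/(nB(k,m))\ge n/(2B(k,m))$. ∎

## D Proofs of the main results

### D.1 Proof of Theorem 1(a)

Write $\varepsilon=\delta/\tau$. We first derive general bounds and then choose their parameters.

**General lower bounds.** Let $H(t)=\sum_je^{-2\tau\sqrt j}t^{2j}$ and $\mathbf H=H[X]$. Proposition 1(ii) gives $c_{\mathcal A}t^{r_1}H\trianglelefteq K$. By Schur's inequality, $\lambda_{\min}(\mathbf K^{(L)})\ge c_{\mathcal A}\lambda_{\min}(\mathbf H)$.

Let $\xi$ be Poisson with mean $r/\delta^2$, so that $\Gamma_r=(\mathbb E\,t^{2\xi})[X]$. Since $\sqrt{j-i}\ge\sqrt j-\sqrt i$,

$$H(t)\,\mathbb E\,t^{2\xi}\ \trianglelefteq\ \big(\mathbb Ee^{2\tau\sqrt\xi}\big)H(t).$$

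Put $b=2\tau+\sqrt r/\delta$. Use $\sqrt\xi\le b/4+\xi/b$, the bound $e^x-1\le2x$ on $[0,1]$, and $\tau\le2\pi$. These give

$$
\mathbb Ee^{2\tau\sqrt\xi}\le\exp\Big(\frac{\tau b}2+\frac r{\delta^2}\big(e^{2\tau/b}-1\big)\Big)\le e^{40+5\sqrt r/\varepsilon}.
$$

Since $1\trianglelefteq H$, we conclude that

$$
\Gamma_r\ \preceq\ \mathbf H\circ\Gamma_r\ \preceq\ e^{40+5\sqrt r/\varepsilon}\,\mathbf H. \tag{13}
$$

Lemma 4 and Gershgorin's theorem give $\lambda_{\min}(\Gamma_{4D})\ge1/2$. Therefore

$$
\lambda_{\min}(\mathbf H)\ge c\,e^{-10\sqrt D/\varepsilon}. \tag{14a}
$$

Now suppose that $(k,m)$ satisfies (5), and put $\Psi=km+\sqrt{k/m}/\varepsilon$. Proposition 3 and (13) give $v^\top\mathbf Hv\ge e^{-C\Psi}\|v\|_\infty^2$ for every $v$.

To pass to the Euclidean norm, let $\Gamma=\Gamma_{k/m}$, with columns $\Gamma_{\cdot i}$. Its row sums are at most $m^k$ by (5). Hence $\Gamma\succeq m^{-k}\Gamma^2=m^{-k}\sum_i\Gamma_{\cdot i}\Gamma_{\cdot i}^\top$. Since $\|v\circ\Gamma_{\cdot i}\|_\infty\ge|v_i|$,

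$$
v^\top(\mathbf H\circ\Gamma)v\ge m^{-k}\sum_i(v\circ\Gamma_{\cdot i})^\top\mathbf H\,(v\circ\Gamma_{\cdot i})\ge m^{-k}e^{-C\Psi}\|v\|_2^2.
$$

A second use of (13) yields

$$
\lambda_{\min}(\mathbf H)\ge\exp\Big(-C\big(km+\sqrt{k/m}/\varepsilon\big)\Big). \tag{14b}
$$

**General upper bounds.** Call integers $k\ge1$, $m\ge2$ *admissible* if $k\le d-2$, $m\le1/\delta$ and $m^k\le N$. For such a pair, Proposition 4 gives $\Lambda_{\mathcal A}\le B(k,m)$. By Proposition 1(i) and the union bound for a binomial tail,

$$
B(k,m)\le C_{\mathcal A}\sup_{r\ge0}\ e^{-\tau\sqrt r/2}\min\{1,(erp/J)^J\}.
$$

Splitting the supremum at $r=J/(e^2p)$ gives

$$
B(k,m)\le C_{\mathcal A}\exp\Big(-\tfrac1{100}\min\big\{km,\ \sqrt{k/m}/\varepsilon\big\}\Big). \tag{15a}
$$

Using instead $\sup_re^{-\tau\sqrt r/2}r^J=(4J/(e\tau))^{2J}$ gives

$$
B(k,m)\le C_{\mathcal A}\,(6Jm^2\varepsilon^2)^J. \tag{15b}
$$

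**Case 1: $N^3\varepsilon^2\le1$.**

*Lower bound.* Proposition 3 with $k=1$ and $m=N$ gives, for each $v$, some $r\le2/N$ such that

$$v^\top\Gamma_rv\ge e^{-10^5N}\|v\|_2^2/N.$$

Apply Lemma 5 with $\ell=\lceil(N^3\varepsilon^2)^{-1/2}\rceil$. Every $r'\le r/\ell^2$ satisfies $\sqrt{r'}/\varepsilon\le\sqrt2N$. By (13),

$$\lambda_{\min}(\mathbf H)\ge e^{-CN}\ell^{-2N}\ge e^{-C'\Phi}$$

for an absolute constant $C'$.

*Upper bound.* Take $k=1$ and $m=\lfloor\min\{N,1/\delta\}\rfloor$, which are admissible. Since $N\le(2\pi/\delta)^{2/3}\le4/\delta$, we have $N/8\le m\le N$ and $N/800\le J\le N$.

If $N^3\varepsilon^2\le1/100$, then $6N^3\varepsilon^2\le(N^3\varepsilon^2/e)^{1/2}$, and (15b) is at most $C_{\mathcal A}e^{-\Phi/1600}$. Otherwise $\Phi\le6N$. The minimum in (15a) equals $m$, so (15a) is at most $C_{\mathcal A}e^{-N/800}\le C_{\mathcal A}e^{-c\Phi}$.

**Case 2: $N^3\varepsilon^2>1$.** Put

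$$
x=\frac1{\varepsilon^2\log N},\qquad \kappa_0=\frac{\log N}{\log(e+x)},\qquad \omega_0=(\kappa_0\varepsilon^2)^{-1/3},\qquad \omega=(\kappa\varepsilon^2)^{-1/3}.
$$

Then $\kappa=\min\{d,\kappa_0\}$, $\omega\ge\omega_0$ and $\sqrt\kappa/\varepsilon=\kappa\omega^{3/2}$. In this notation,

$$\Phi=\kappa\min\{\omega,\omega^{3/2}\}.$$

Since $e+x\le e+N^3/\log2\le N^4$, we have $\kappa\ge1/4$. Moreover, $\omega_0^3=x\log(e+x)$ lies between $x$ and $(e+x)^2$. It follows that

$$\tfrac13\log N\le\kappa_0\log(2+\omega_0)\le2\log N.$$

The function $s\mapsto s\log(2+(s\varepsilon^2)^{-1/3})$ has derivative at least $\log2-1/3>0$. Hence also $\kappa\log(2+\omega)\le2\log N$.

*Lower bound.* If $\omega\le1$, then $x\le1$. This gives $\kappa_0\ge\frac12\log N$ and $D\le2\kappa$, so (14a) is the required bound.

If $\omega>1$, take $k=8\kappa$ and $m=2+\omega$. Either $\kappa=d$ and $k=8d$, or $\kappa=\kappa_0$ and $m^k\ge N$. By Lemma 4, condition (5) holds. Both $km$ and $\sqrt{k/m}/\varepsilon$ are at most $C\kappa\omega=C\Phi$, so (14b) is the required bound.

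*Upper bound.* Take

$$k=\max\{1,\lfloor\kappa/3\rfloor\},\qquad m=\lfloor\min\{2+\omega,\,N,\,1/\delta\}\rfloor.$$

This pair is admissible. For $k=1$ that is immediate. Otherwise, $k\le d/3\le d-2$ and $k\log m\le\frac13\kappa\log(2+\omega)\le\log N$.

We have $\omega\le(4/\varepsilon^2)^{1/3}\le\min\{2N,6/\delta\}$. Thus $(2+\omega)/14\le m\le2+\omega$. Also $k\ge\kappa/6$. Therefore

$$
\min\big\{km,\sqrt{k/m}/\varepsilon\big\}\ge c\,\kappa\min\Big\{2+\omega,\ \frac{\omega^{3/2}}{\sqrt{2+\omega}}\Big\}\ge\frac{c}{\sqrt3}\,\Phi.
$$

Inequality (15a) completes the proof. ∎

### D.2 Proof of Theorem 1(b)

Put $\zeta=\delta^2/D\le1$.

**Lower bound.** For $r>8/\zeta$, we have $|t_{ij}|^r\le e^{-r(1-t_{ij}^2)/2}\le e^{-4D\Delta_{ij}}$. By Lemma 4 and Gershgorin's theorem, $t^r[X]\succeq\frac12\mathbb I$. Proposition 2 then gives

$$
\Lambda_{\mathcal A}\ge\tfrac12\mathcal T(8/\zeta)\sim\frac{S\sqrt\zeta}{4\sqrt\pi}\qquad(\zeta\to0).
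$$

**Upper bound.** Take $m=2$ and $k=\min\{d-2,\lfloor\log_2N\rfloor\}\ge D/3$. This pair is admissible, with $p=4\delta^2$ and $J\ge D/150$. For every architecture, Proposition 4 and Markov's inequality give

$$
\Lambda_{\mathcal A}\le B(k,2)\le2\sum_ra_r\min\{1,600\,r\zeta\}=1200\,\zeta\int_0^{1/(600\zeta)}\mathcal T(u)\,du. \tag{16}
$$

For a kinked architecture, Proposition 2 shows that the right side is asymptotic to $4\sqrt{1200/\pi}\,S\sqrt\zeta$. Since $4\sqrt\pi<8$ and $4\sqrt{1200/\pi}<80$, the explicit bounds hold for $\zeta\le\zeta_0(\mathcal A)$.

For $\zeta_0\le\zeta\le1$, use $0<\frac12\mathcal T(8/\zeta_0)\le\Lambda_{\mathcal A}\le B(k,2)\le2K(1)$. ∎

For a smooth architecture, (16) is at most $1200K'(1)\zeta$, and $K'(1)<\infty$ by Proposition 1(i). This proves the separation stated in item 2 of the remark after Theorem 1.

### D.3 Proof of Corollary 2

Keep only the term $l=1$ in (2). By Schur's inequality,

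$$
\lambda_{\min}(\mathbf K^{(L)})\ge\lambda_{\min}(K_1[X])\prod_{p=3}^L(\gamma_{p-1}+\alpha_{p-2}),\qquad K_1(t)=t\,h_1'(t).
$$

If $\sigma_1$ is smooth, the coefficients of $K_1$ are $2r\mu_r(\sigma_1)^2$. By Lemma 2, they satisfy Proposition 1(ii) with $\tau=2b(\sigma_1)$. This is the only property of the kernel used for the lower bounds in Section D.1. The constant is absolute because there are only three smooth activations.

If $\sigma_1$ is kinked, (4) gives $(1-\eta_1)^2\,t\arcsin(t)/\pi\trianglelefteq K_1$. For $u\ge1$, the coefficients of $t\arcsin t$ beyond degree $u$ sum to at least $c/\sqrt u$. The lower-bound argument of Section D.2 now applies. ∎

### D.4 Proof of Corollary 3

Theorem 1 shows that $\mathbf K^{(L)}$ is invertible. Since $\|\mathbf y\|_2^2=n$, we have $1/\Xi_{\mathcal A}\ge\Lambda_{\mathcal A}$.

For the data of Proposition 4, the average of $\mathbf y^\top(\mathbf K^{(L)})^{-1}\mathbf y/n$ over all sign vectors is

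$$\operatorname{tr}(\mathbf K^{(L)})^{-1}/n\ge1/(2B(k,m)).$$

Thus $1/\Xi_{\mathcal A}\le2B(k,m)$ for every admissible pair. Each upper bound in Theorem 1 was proved as a bound on some such $B(k,m)$, so the corollary follows. ∎
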